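\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,mathtools,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tc}{\tilde\theta_c}
\newcommand{\tu}{\tilde\theta_u}
\newcommand{\be}{\bar\epsilon}
\newcommand{\ehjb}{\epsilon_{\mathrm{HJB}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}
\title{A Short Stability Proof for Momentum-Based Approximate Dynamic Programming via Linear Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\journal{~}

\begin{abstract}
We give an elementary proof of the closed-loop stability theorem of Ochoa and Poveda for continuous-time actor-critic control with momentum, resets and recorded data. Along any solution, the weight errors obey a perturbed linear system, whose stability follows from one energy identity. A completion of squares and two scalar differential inequalities finish the argument. The proof allows every reset period, and it shows that the unspecified offset in the original estimate can be taken arbitrarily small. Like the original argument, it applies while the plant state lies in the set where the approximation bounds are assumed. The original statement omits this proviso, and we show by an example that it is false without it. We also give conditions under which the proviso holds automatically.
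\end{abstract}
\end{frontmatter}

\section{Introduction}
Actor-critic controllers learn the solution of an optimal control problem while they operate the plant. A critic fits the value function, and an actor turns this fit into a feedback law. When informative recorded data are available, such schemes can learn without persistent excitation \cite{chowdhary,kamalapurkar}. Ochoa and Poveda \cite{OP} added momentum and periodic resets to the critic, building on continuous-time models of Nesterov's method \cite{su,povedali}. Their main result \cite[Thm.~2]{OP} states that, for suitable gains, the plant state and the weights approach a neighborhood of their ideal values.

The proof in \cite{OP} sums three Lyapunov functions, one each for the plant, the critic and the actor. It requires a contraction estimate at resets, two matrix inequalities, the domination of linear, bilinear and cubic terms, and stability theorems for hybrid systems. A composite function is also used in the momentum-free analysis of \cite{kamalapurkar}, and later work on decentralized learning with momentum \cite{decentralized} again confines the reset period to a data-dependent window. We know of no other proof of \cite[Thm.~2]{OP}.

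In this paper we treat the loop as a cascade, on the basis of two observations:
\begin{itemize}
\item The recorded data make the critic a damped linear oscillator, and a reset only discards its kinetic energy. The actor is a stable linear filter driven by this oscillator.
\item The Hamiltonian is a square in the input, up to a term free of the input. This one identity bounds both the effect of the plant on the weights and the effect of the weights on the plant.
\end{itemize}
The weights can then be estimated first, and the plant afterwards. No Lyapunov function for the interconnection is built, no hybrid stability theorem is invoked, and no result of \cite{OP} is used.

The ingredients are classical. Mechanical energy is used to study velocity resets in \cite{teel,scagliotti}, and our passage from weak to strict decrease is the argument of Barbashin, Krasovskii and LaSalle \cite[Ch.~4]{khalil}. Completing the square is the usual route to the stability margins of optimal regulators \cite[Ch.~3]{sepulchre}, and the quadratic dependence of the Bellman error on the actor error appears in \cite[Eq.~(27)]{kamalapurkar}. Our contribution is to show that these tools suffice here.

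One correction to the statement is unavoidable. The approximation bounds of \cite{OP} are assumed on a compact set $K$, but the proof there applies them along entire solutions. We make explicit the requirement that the state has not left $K$, and we show that no choice of gains can replace it. A counterexample to a different actor-critic stability claim, with a different mechanism, is given in \cite{osinenko}.

Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and the control problem. Section \ref{sec:learning} recalls the learning dynamics and states the only lemma we need. Section \ref{sec:main} contains the main theorem, and Section \ref{sec:example} the example. Proofs are in the Appendices.

\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation:} The symbol $\abs{\cdot}$ stands for the Euclidean norm and the matrix norm it induces, $\abs{z}_\A$ for the distance from $z$ to a set $\A$, and $D\phi$ for the Jacobian of $\phi$. The class $\mathcal K$ consists of the continuous nondecreasing maps $\gamma:\R_{\ge0}\to\R_{\ge0}$ with $\gamma(0)=0$. We write $\beta\in\mathcal{KL}$ if $\beta$ is of class $\mathcal K$ in its first argument, and is nonincreasing with limit zero in its second.

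\medskip
\noindent\textbf{Hybrid Dynamical Systems:} Solutions are understood as in \cite[Ch.~2]{goebel}, so $z(t,j)$ is the state after $t$ units of flow and $j$ jumps. Here all jumps are triggered by the timer
\begin{equation}\label{timer}
\dot\tau=\tfrac12\quad\text{for }\tau\in[T_0,T],\qquad\qquad \tau^+=T_0\quad\text{for }\tau=T,
\end{equation}
with $0<T_0<T$. A \emph{period} is a flow interval on which $\tau$ runs from $T_0$ to $T$. Its length is $\Delta\coloneqq2(T-T_0)$, so $j\le1+t/\Delta$ on $\dom(z)$. Signals that do not jump are written as functions of $t$ alone.

\section{Problem Statement}\label{sec:problem}
The setting is that of \cite{OP}. The plant is $\dot x=f(x)+g(x)u$, with $x\in\R^n$, $u\in\R^m$, and $f,g$ locally Lipschitz. The cost is $\int_0^\infty(Q(x)+R(u))\,dt$, where $Q(x)=x^\top\Pi_xx$, $R(u)=u^\top\Pi_uu$, and $\Pi_x,\Pi_u\succ0$. For $\xi\in\R^n$, let
\[
H(x,u,\xi)\coloneqq\xi^\top\big(f(x)+g(x)u\big)+Q(x)+R(u),\qquad u_\xi\coloneqq-\tfrac12\Pi_u^{-1}g(x)^\top\xi .
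\]
Since $\xi^\top g(x)u=-2u_\xi^\top\Pi_uu$, completing the square gives
\begin{equation}\label{square}
H(x,u,\xi)=H(x,u_\xi,\xi)+R(u-u_\xi).
\end{equation}
As in \cite{OP}, the optimal value function $V^*$ is taken to be continuously differentiable and positive definite. Together with the optimal feedback $u^*(x)=u_{\nabla V^*(x)}$, it satisfies the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{hjb}
H\big(x,u^*(x),\nabla V^*(x)\big)=0\qquad\forall x\in\R^n.
\end{equation}

\section{Critic and Actor Dynamics}\label{sec:learning}
Fix a compact set $K\subset\R^n$, a continuously differentiable basis $\phi_c:\R^n\to\R^{l_c}$, and ideal weights $\theta_c^*\in\R^{l_c}$. The approximation error is $\epsilon_c\coloneqq V^*-\theta_c^{*\top}\phi_c$. Define
\[
\psi(x,u)\coloneqq D\phi_c(x)\big(f(x)+g(x)u\big),\qquad \Psi\coloneqq\frac{\psi}{1+\abs{\psi}^2},\qquad \delta(x,u)\coloneqq H\big(x,u,D\phi_c(x)^\top\theta_c^*\big),
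\]
and $\ehjb(x)\coloneqq\delta(x,u^*(x))$. By \eqref{hjb}, $\ehjb=-\nabla\epsilon_c^\top(f+gu^*)$, which is the expression used in \cite{OP}. The recorded data are pairs $(x_k,u_k)$, $k=1,\dots,N$, with $x_k\in K$ and $u_k=u^*(x_k)$. The following hypotheses are contained in \cite[Assumptions 1--2]{OP}.

\begin{assumption}\label{as:rich}
The matrix $\Lambda\coloneqq\sum_{k=1}^N\Psi(x_k,u_k)\Psi(x_k,u_k)^\top$ satisfies $\Lambda\succeq\underline\lambda I$ for some $\underline\lambda>0$.
\end{assumption}

\begin{assumption}\label{as:bounds}
On $K$, the functions $\abs{D\phi_c}$, $\abs{g}$, $\abs{\nabla\epsilon_c}$ and $\abs{\ehjb}$ are bounded by positive constants $\overline{d\phi_c}$, $\overline g$, $\overline{d\epsilon_c}$ and $\overline{\ehjb}$, respectively. We set $\be\coloneqq\abs{(\overline{\ehjb},\overline{d\epsilon_c})}$.
\end{assumption}

\subsection{Update Laws}
The critic loss weighs the current measurement by $\rho_i\ge0$ and the recorded data by $\rho_d>0$:
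\[
e(\theta_c,x,u)\coloneqq\rho_i\,\ell(\theta_c,x,u)+\rho_d\sum_{k=1}^N\ell(\theta_c,x_k,u_k),\qquad
\ell(\theta_c,x,u)\coloneqq\frac12\left(\frac{\theta_c^\top\psi(x,u)+Q(x)+R(u)}{1+\abs{\psi(x,u)}^2}\right)^{2}.
\]
The actor applies the input $\hat u\coloneqq\omega(x)^\top\theta_u$, where $\omega\coloneqq-\frac12D\phi_c\,g\,\Pi_u^{-1}$. Its update uses the matrix
\[
\Omega\coloneqq\alpha_1\frac{\omega\omega^\top}{1+\operatorname{Tr}(\omega^\top\omega)}+\alpha_2I,\qquad\alpha_1\ge0,\quad\alpha_2>0.
\]
Since $0\preceq\omega\omega^\top\preceq\operatorname{Tr}(\omega^\top\omega)I$, we have
\begin{equation}\label{Omega}
\alpha_2I\preceq\Omega\preceq(\alpha_1+\alpha_2)I .
\end{equation}
With gains $k_c,k_u>0$, the closed loop of \cite{OP} consists of the timer \eqref{timer} and the flow
\begin{equation}\label{loop}
\dot x=f(x)+g(x)\hat u,\quad\;
\dot\theta_c=\frac2\tau(p-\theta_c),\quad\;
\dot p=-2k_c\nabla_{\theta_c}e(\theta_c,x,\hat u),\quad\;
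\dot\theta_u=-k_u\Omega(x)(\theta_u-\theta_c).
\end{equation}
At each jump $p^+=\theta_c$, while $x$, $\theta_c$ and $\theta_u$ keep their values.

\subsection{The Weight Errors as a Linear System}
Let $w=(\tc,\tilde p,\tu)\coloneqq(\theta_c-\theta_c^*,\,p-\theta_c^*,\,\theta_u-\theta_c^*)$ and $d\coloneqq\nabla_{\theta_c}e(\theta_c,x,\hat u)-\rho_d\Lambda\tc$. Along a solution, $\Omega$ and $d$ are continuous functions of $t$, and
\begin{equation}\label{linear}
\dot{\tilde\theta}_c=\frac2\tau(\tilde p-\tc),\quad\;
\dot{\tilde p}=-2k_c\big(\rho_d\Lambda\tc+d(t)\big),\quad\;
\dot{\tilde\theta}_u=-k_u\Omega(t)(\tu-\tc),\quad\;
w^+=(\tc,\tc,\tu).
\end{equation}
This system is linear in $(w,d)$, and $\rho_i$ enters it only through the signals $d$ and $\Omega$.

\begin{lemma}\label{lem}
Under Assumption \ref{as:rich}, there exist $M\ge1$ and $c>0$, depending only on $\Lambda$ and $(T_0,T,\rho_d,k_c,k_u,\alpha_1,\alpha_2)$, with the following property. For every continuous $d$ and every continuous symmetric $\Omega$ obeying \eqref{Omega}, all solutions of \eqref{timer}, \eqref{linear} satisfy
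\begin{equation}\label{eta}
\abs{w(t,j)}\le\eta(t)\coloneqq Me^{-2ct}\abs{w(0,0)}+cM\int_0^te^{-2c(t-s)}\abs{d(s)}\,ds .
\end{equation}
\end{lemma}

\section{Stability of the Actor-Critic Feedback System}\label{sec:main}
Write $y=(\theta_c,p,\tau)$ and $z=(x,y,\theta_u)$. The target set is
\[
\A\coloneqq\{0\}\times\{(\theta_c^*,\theta_c^*)\}\times[T_0,T]\times\{\theta_c^*\},
\]
so $\abs z_\A^2=\abs x^2+\abs w^2$ along solutions. Let $\dom_K(z)$ be the set of $(t,j)\in\dom(z)$ such that $x(s)\in K$ for all $s\in[0,t]$. It equals $\dom(z)$ when the plant state stays in $K$.

\begin{theorem}\label{thm}
Let Assumptions \ref{as:rich} and \ref{as:bounds} hold, and let $K_z=K\times K_y\times K_\theta\subset\R^n\times\R^{2l_c+1}\times\R^{l_c}$ be compact. Fix any $0<T_0<T$, any $\rho_d,k_c,k_u,\alpha_2>0$, and any $\alpha_1\ge0$. Then there exist $\rho_i^*>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, with $\beta$ and $\gamma$ independent of $\be$, such that for each $\rho_i\in[0,\rho_i^*]$ every closed-loop solution with $z(0,0)\in K_z$ satisfies
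\begin{equation}\label{main1}
\abs{z(t,j)}_\A\le\beta\big(\abs{z(0,0)}_\A,t+j\big)+\gamma(\be)\qquad\forall(t,j)\in\dom_K(z).
\end{equation}
Moreover, for each $\nu>0$ there is a $\tilde T>0$, common to all these solutions, such that
\begin{equation}\label{main2}
\abs{z(t,j)}_\A\le\gamma(\be)+\nu\qquad\forall(t,j)\in\dom_K(z)\text{ with }t+j\ge\tilde T .
\end{equation}
\end{theorem}

Theorem \ref{thm} is \cite[Thm.~2]{OP} with the tacit condition $x\in K$ written out, and it is stronger in three respects. The offset $\nu$ is absent from \eqref{main1} and arbitrary in \eqref{main2}, the time $\tilde T$ is uniform, and every parameter except $\rho_i$ is free. In particular, we do not need \cite[Assumption 3]{OP}, which reads
\[
\rho_i<2\rho_d\underline\lambda,\qquad T_0^2+\frac1{2k_c\rho_d\underline\lambda}<T^2<\frac{8\rho_d\underline\lambda}{k_c\rho_i^2}.
\]
These inequalities survive any decrease of $\rho_i$, so the theorem also supplies gains with $\rho_i>0$ that comply with them.

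\begin{remark}
Assumption \ref{as:bounds} holds, with larger constants, on every compact $K'\supset K$. Applying Theorem \ref{thm} to $K'$ yields gains for which both inequalities of \cite[Thm.~2]{OP} hold along all solutions with $x$ confined to $K'$, the larger residual being absorbed into $\nu$. Conversely, those inequalities force $x$ to be bounded.
\end{remark}

The next result gives conditions under which nothing has to be assumed about the solution.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, there are constants $\bar h,\Gamma\ge0$, independent of $\be$, such that in either of the following cases \eqref{main1} and \eqref{main2} hold with $\dom(z)$ in place of $\dom_K(z)$, and $z$ is complete if it is maximal:
\begin{itemize}
\item[(a)] $V^*(x(0))+\bar h+\Gamma\be<\min_{\partial K}V^*$;
\item[(b)] the bounds of Assumption \ref{as:bounds} hold on all of $\R^n$, and $V^*$ is radially unbounded.
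\end{itemize}
If $(T_0,T,k_c,k_u)$ and $\tau(0,0)$ are replaced by $(T_0/\mu,T/\mu,\mu k_c,\mu k_u)$ and $\tau(0,0)/\mu$, with $\mu\ge1$, then (a) applies with $\bar h/\mu$ in place of $\bar h$, and with the same $\Gamma$ and $\rho_i^*$.
\end{corollary}

Thus, whenever $V^*(x(0))+\Gamma\be<\min_{\partial K}V^*$, sufficiently fast learning keeps the plant in $K$ for all initial weights in the prescribed compact set.

\section{Example}\label{sec:example}
We show that \cite[Thm.~2]{OP} fails if it is read on all of $\dom(z)$ with no further hypothesis, even when the approximation is exact on $K$. Consider
\[
\dot x_1=x_2,\qquad\dot x_2=u,\qquad Q(x)=x_1^2+2x_2^2,\qquad R(u)=u^2 .
\]
Substitution in \eqref{hjb} confirms that $V^*(x)=2(x_1^2+x_1x_2+x_2^2)$ and $u^*(x)=-x_1-2x_2$. Take $l_c=1$, $\theta_c^*=1$, and
\[
K=\{x:\abs x\le3,\ x_1+4x_2\le2\},\qquad\phi_c(x)=V^*(x)-\tfrac14\max\{x_1+4x_2-2,\,0\}^2 .
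\]
The set $K$ is a compact convex neighborhood of the origin, and $\phi_c$ is continuously differentiable. The errors $\epsilon_c$, $\nabla\epsilon_c$ and $\ehjb$ vanish on $K$. A single nonzero data point in $K$ gives $\psi=-Q-R(u^*)<0$, hence $\Lambda>0$. So \cite[Assumptions 1--2]{OP} hold.

The curve $x(t)=(t-2,\,1)$, $t\ge0$, starts in $K$ and solves the plant equations with $u=0$. Along it,
\[
-2\omega(x(t))=\frac{\partial\phi_c}{\partial x_2}(x(t))=2(t-2)+4-2t=0,
\]
so $\hat u=0$ whatever the value of $\theta_u$. The weights then obey affine equations with continuous coefficients between resets, and exist for all time. Hence, for every choice of parameters and initial weights, the closed loop has a solution with $x(0)\in K$ and $\abs{z(t,j)}_\A\to\infty$. No $\beta$, $\gamma$ and $\nu$ can bound this solution.

\section{Conclusions}
The stability of the momentum-based actor-critic loop follows from the energy decay of a linear oscillator and from the quadratic form of the Hamiltonian. The argument removes the restriction on the reset period and the fixed offset, and it identifies the role of the approximation set. It does not quantify the rate $c$, so the tuning of $T$ for acceleration discussed in \cite[Remark 2]{OP} remains a separate question.

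\appendix
\section{Proof of Lemma \ref{lem}}
Suppose first that $d=0$, and put $v\coloneqq\tilde p-\tc$. Then $\dot{\tilde\theta}_c=\frac2\tau v$, $\dot v=-\frac2\tau v-2k_c\rho_d\Lambda\tc$, and $v^+=0$. The energy
\[
E\coloneqq k_c\rho_d\,\tc^\top\Lambda\tc+\frac{\abs v^2}{\tau}
\qquad\text{satisfies}\qquad
\dot E=-\frac{9\abs v^2}{2\tau^2},\qquad E^+\le E,
\]
and it lies between two fixed positive multiples of $\abs{(\tc,\tilde p)}^2$. If $E$ is constant over a period, then $v\equiv0$ there, and the equation for $\dot v$ forces $\tc\equiv0$. So every nonzero state loses energy over a period. The flow over a period is one fixed linear map. By homogeneity and compactness of the unit sphere, it multiplies $E$ by at most some $q\in(0,1)$. Since $[0,t]$ contains at least $t/\Delta-2$ periods, $E(t,j)\le q^{t/\Delta-2}E(0,0)$.

For the actor, the inequality $2\tu^\top\Omega\tc\le\tu^\top\Omega\tu+\tc^\top\Omega\tc$ and \eqref{Omega} give
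\[
\tfrac{d}{dt}\abs{\tu}^2\le-k_u\alpha_2\abs{\tu}^2+k_u(\alpha_1+\alpha_2)\abs{\tc}^2,
\]
and the last term decays exponentially. Hence $\abs{w(t,j)}\le M_0e^{-2ct}\abs{w(0,0)}$, with constants $M_0\ge1$ and $c>0$ that depend on neither $\tau(0,0)$ nor $\Omega(\cdot)$. The same bound therefore holds from any starting time.

For general $d$, the jump map is linear and the jump times are set by the timer, so the variation of constants formula applies. It yields \eqref{eta} with $M\coloneqq M_0\max\{1,2k_c/c\}$.\done

\section{Proof of Theorem \ref{thm}}
All estimates below are on $\dom_K(z)$.

\subsection{Consequences of Completing the Square}
Let $\bar u\coloneqq\omega(x)^\top\theta_c^*$ and $b\coloneqq\frac14\overline g^2\abs{\Pi_u^{-1}}\max\{1,\overline{d\phi_c}^{\,2}\}$. The differences $\hat u-\bar u$ and $u^*-\bar u$ equal $u_\xi$ for $\xi=D\phi_c^\top\tu$ and $\xi=\nabla\epsilon_c$, respectively. Therefore
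\[
R(\hat u-\bar u)\le b\abs w^2,\qquad R(u^*-\bar u)\le b\be^2 .
\]
Identity \eqref{square} with $\xi=\nabla V^*$, together with \eqref{hjb}, gives
\begin{equation}\label{Vdot}
\tfrac d{dt}V^*(x)=-Q(x)-R(\hat u)+R(\hat u-u^*)\le-Q(x)+2b\big(\abs w^2+\be^2\big).
\end{equation}
Identity \eqref{square} with $\xi=D\phi_c^\top\theta_c^*$, evaluated at $\hat u$ and at $u^*$, gives
\[
\delta(x,\hat u)=\ehjb(x)+R(\hat u-\bar u)-R(u^*-\bar u).
\]
Now $\nabla_{\theta_c}\ell=\Psi\Psi^\top\tc+\Psi\delta/(1+\abs\psi^2)$, where $\abs\Psi\le1$ and $\delta(x_k,u_k)=\ehjb(x_k)$. By the definition of $d$,
\begin{equation}\label{dbound}
\abs d\le N\rho_d\be+\rho_i\big(\abs w+\be+b\abs w^2+b\be^2\big).
\end{equation}

\subsection{Estimate for the Weights}
Take $M$, $c$ and $\eta$ from Lemma \ref{lem}, and set
\[
r_0\coloneqq\max_{K_z}\abs w,\qquad B\coloneqq1+MN\rho_d,\qquad r\coloneqq1+Mr_0+B\be,\qquad\rho_i^*\coloneqq\frac1{M(1+br)} .
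\]
Note that $\be<r$ and $\eta(0)<r$. Let $\rho_i\le\rho_i^*$. As long as $\eta\le r$, the bounds \eqref{eta} and \eqref{dbound} give $M\abs d\le\eta+B\be$, so
\[
\dot\eta=c\,(-2\eta+M\abs d)\le c\,(-\eta+B\be).
\]
Integrating,
\begin{equation}\label{wbound}
\abs{w(t,j)}\le\eta(t)\le Me^{-ct}\abs{w(0,0)}+B\be .
\end{equation}
The right-hand side is at most $r-1$. The continuous function $\eta$ thus never reaches $r$, and \eqref{wbound} holds on all of $\dom_K(z)$.

\subsection{Estimate for the Plant}
There exist $L>0$ and $\sigma\in\mathcal K$ such that
\begin{equation}\label{sandwich}
V^*(x)\le L\abs x,\qquad\abs x\le\sigma(V^*(x))\qquad\forall x\in K.
\end{equation}
The first bound holds because $V^*$ is continuously differentiable and $V^*(0)=0$. The second holds because, on a closed ball about the origin, a continuous positive definite function dominates a strictly increasing class-$\mathcal K$ function of $\abs x$ \cite[Lemma 4.3]{khalil}.

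Let $h(t)\coloneqq4bM^2e^{-2ct}\abs{w(0,0)}^2/c$, which is at most $\bar h\coloneqq4bM^2r_0^2/c$, and let $W\coloneqq V^*(x)+h$. By \eqref{wbound}, $2b\abs w^2\le ch+4bB^2\be^2$. Since $\dot h=-2ch$ and $B\ge1$, inequality \eqref{Vdot} becomes
\[
\dot W\le-\big(Q(x)+ch\big)+6bB^2\be^2 .
\]
Also $W^2\le2L^2\abs x^2+2\bar hh\le(Q(x)+ch)/\kappa$, where $\kappa^{-1}\coloneqq2\max\{L^2/\lambda_{\min}(\Pi_x),\,\bar h/c\}$. With $\Gamma\coloneqq B\sqrt{6b/\kappa}$, we obtain $\dot W\le-\kappa(W^2-\Gamma^2\be^2)$. Hence
\begin{equation}\label{Vbound}
V^*(x(t))\le W(t)\le\frac{W(0)}{1+\kappa W(0)t}+\Gamma\be,
\end{equation}
by scalar comparison: the right-hand side starts at or above $W(0)$ and satisfies the reverse differential inequality.

It remains to name $\beta$ and $\gamma$. For $s=\abs{z(0,0)}_\A$ we have $W(0)\le\chi(s)\coloneqq Ls+4bM^2s^2/c$. Using \eqref{wbound}--\eqref{Vbound} and $\sigma(a+a')\le\sigma(2a)+\sigma(2a')$,
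\[
\abs{z(t,j)}_\A\le\abs x+\abs w\le
\underbrace{\sigma\!\left(\frac{2\chi(s)}{1+\kappa\chi(s)t}\right)+Mse^{-ct}}_{\eqqcolon\,\beta_0(s,t)}
+\underbrace{\sigma(2\Gamma\be)+B\be}_{\eqqcolon\,\gamma(\be)} .
\]
Here $\beta_0\in\mathcal{KL}$ and $\gamma\in\mathcal K$, and the constants defining them do not involve $\be$ or $\rho_i$. From $j\le1+t/\Delta$ we get $t\ge\frac{\Delta}{1+\Delta}(t+j-1)$. So \eqref{main1} holds with $\beta(s,a)\coloneqq\beta_0\big(s,\frac\Delta{1+\Delta}\max\{a-1,0\}\big)$. Any $\tilde T>0$ with $\beta(\max_{K_z}\abs z_\A,\tilde T)\le\nu$ then gives \eqref{main2}.\done

\section{Proof of Corollary \ref{cor}}
Take $\bar h$ and $\Gamma$ as above. In case (a), \eqref{Vbound} gives $V^*(x(t))\le V^*(x(0))+\bar h+\Gamma\be<\min_{\partial K}V^*$ on $\dom_K(z)$. So $x$ never reaches $\partial K$, and $\dom_K(z)=\dom(z)$.

In case (b), $\nabla V^*=D\phi_c^\top\theta_c^*+\nabla\epsilon_c$ is bounded, and radial unboundedness makes the lower bound in \cite[Lemma 4.3]{khalil} global and unbounded. Thus $L$ and $\sigma$ can be chosen so that \eqref{sandwich} holds on $\R^n$. The proof of Theorem \ref{thm} used $x(t)\in K$ only through \eqref{sandwich} and Assumption \ref{as:bounds}, so it applies on $\dom(z)$.

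In both cases $z$ is bounded, the flow map is continuous, and the timer always permits a flow or a jump. Maximal solutions are therefore complete.

Finally, the change of variables $(t,\tau)\mapsto(\mu t,\mu\tau)$ turns \eqref{timer}, \eqref{linear} with the scaled parameters into the same system with the original ones. Lemma \ref{lem} then holds with $(M,\mu c)$ in place of $(M,c)$. This leaves $B$, $r$ and $\rho_i^*$ unchanged and divides $\bar h$ by $\mu$. The ratio $\bar h/c$ does not increase, so the original $\kappa$ and $\Gamma$ remain valid.\done

\end{document}
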